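# Mixed-integer Programming with a Fixed Number of Quadratic Constraints is in NP, up to Any Integrality Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Dey and Molinaro proved that a feasible mixed-integer system with linear inequalities and one quadratic inequality has a solution of polynomial size. This fails for two quadratic inequalities, and for a large constant number of them feasibility is undecidable. We show that an exponentially small integrality tolerance removes both obstructions. For every fixed $k$, a feasible system with $k$ arbitrary quadratic inequalities has a point that satisfies all inequalities exactly, is within $\varepsilon$ of being mixed-integer, and has size polynomial in the input size and $\log(1/\varepsilon)$. The numbers of integer variables, continuous variables and linear inequalities are unrestricted, and neither convexity nor boundedness is assumed. Hence the problem with a tolerance is NP-complete. We also deduce that exact solutions of polynomial size exist whenever the system is feasible, except for an exponentially small fraction of the choices of the linear and constant terms of the quadratic inequalities.

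## 1 Introduction

*Mixed-integer quadratically constrained programming* asks to minimize a quadratic function subject to linear constraints, quadratic constraints, and the integrality of some variables. Its decision version asks whether the system

$$
\begin{aligned}
& q_i(x)\le 0 \qquad (i=1,\dots,k),\\
& Ax\le b,\\
& x\in\mathbb Z^p\times\mathbb R^{n-p}
\end{aligned}\tag{1}
$$

has a solution. Here $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, and each $q_i$ is a rational polynomial of degree at most two. Throughout the paper $k$ is fixed, while $n$, $p$ and $m$ are part of the input.

For $k=1$, Del Pia, Dey and Molinaro [7] showed that a feasible system has a solution of polynomial size. This extended earlier results for integer linear programming [6] and quadratic programming [18]. They also observed that the theorem cannot be extended to larger $k$. For $k=2$, Pell-type equations force solutions of exponential size [14]. For $k=3424$ the problem is undecidable, by a reduction from universal Diophantine equations [10].

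Both counterexamples depend on exact integrality, whereas mixed-integer solvers impose integrality only up to a tolerance. Call $x\in\mathbb R^n$ an *$\varepsilon$-solution* of (1) if it satisfies all linear and quadratic inequalities exactly and each of $x_1,\dots,x_p$ is within $\varepsilon$ of an integer. We show that, for $\varepsilon$-solutions, the theorem of [7] holds for every fixed $k$.

### 1.1 Statement of results and discussion

The *complexity* of a rational object is the length of its binary encoding. Two quadratic inequalities can force a coordinate to be irrational, so we also need algebraic points. Their complexity is that of a real univariate representation (see Section 2.1). We write $\phi$ for the complexity of (1).

**Theorem 1.** *For every $k$ there is a polynomial $f$ with the following property. If (1) has a solution and $0<\varepsilon\le 1$, then (1) has an $\varepsilon$-solution of complexity at most $f(\phi)\log(2/\varepsilon)$ and norm at most $(2/\varepsilon)^{f(\phi)}$.*

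**Corollary 2.** *Fix $k$. Given (1) and a rational $0<\varepsilon\le1$ in binary, consider the problem of distinguishing systems that have a solution from systems that have no $\varepsilon$-solution. This promise problem is NP-complete.*

*Proof.* The certificate is the point from Theorem 1, together with the nearest integers to its first $p$ coordinates. Checking it amounts to finding the signs of univariate polynomials at an algebraic number, which takes polynomial time [3]. No certificate is accepted if there is no $\varepsilon$-solution.

For hardness, write the clauses of a 3-SAT instance as the usual linear inequalities over $[0,1]^n$. Rounding any $\frac14$-solution gives a satisfying assignment. $\square$

For most instances the tolerance can be removed.

**Theorem 3.** *For every $k$ there is a polynomial $f$ such that the following hold for all $\rho,\sigma,\delta\in(0,1]$.*

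*(a) If (1) has a solution $x$ with $q_i(x)\le-\rho\,(1+\|\nabla q_i(x)\|_1)$ for all $i$, then it has a rational solution of complexity at most $f(\phi)\log(2/\rho)$.*

*(b) Add independent uniform random numbers from $[-\sigma,\sigma]$ to the linear and constant coefficients of $q_1,\dots,q_k$. With probability at least $1-\delta$, the new system either is infeasible or has a rational solution of complexity at most $f(\phi)\log(2/(\sigma\delta))$.*

In part (b), the quadratic forms and the linear inequalities are not perturbed, so they may be arbitrarily degenerate.

We derive these results from a statement about a wider class of systems. A *system of order $k$* is a finite set of polynomial equations and weak inequalities with integer coefficients, in which at most $k$ variables are declared *special*, and which has the following two properties.

- Every constraint has degree at most two in the non-special variables.
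- All but at most $k$ constraints have degree at most one in the non-special variables.

Its *degree* $d\ge1$ is a bound on the degree in the special variables. Its *height* is the largest absolute value of a coefficient. Examples include the continuous relaxation of (1), any number of polynomial constraints on $k$ quadratic functions, and any number of bilinear constraints whose products all involve one of $k$ given variables.

**Theorem 4.** *Fix $k$. Let $S\subseteq\mathbb R^n$ be defined by a system of order $k$ and degree $d$, and let the integer $B\ge2$ bound its height and its number of constraints. For every $x^*\in S$ there are $x^0\in S$ and $\zeta\in\mathbb Z^n$ such that*
$$\|x^0-x^*-\zeta\|_\infty\le 1/B,$$
*and $x^0$ has complexity at most $\mathrm{poly}(n,d)\log B$ and norm at most $B^{\mathrm{poly}(n,d)}$.*

Thus the points of polynomial size approximate all of $S$ modulo $\mathbb Z^n$. Theorem 1 follows by clearing denominators, letting $x^*$ be a solution of (1), and taking $B=2^{O(\phi)}\lceil1/\varepsilon\rceil$.

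The following observations show that Theorem 1 is tight in several respects.

1. *The tolerance is necessary.* For $k\le1$ none is needed [7]. For $k\ge2$, exact solutions of polynomial size need not exist [14].

2. *The norm must be allowed to grow like a power of $1/\varepsilon$.* Suppose that a bound $g(\phi)\varepsilon^{-c}$ held with $c<1$ and $g$ computable. Take $p=n$ and integral data. For a computable $\varepsilon$, rounding would change every constraint by less than $1$, and so would give an exact solution of computably bounded size. For large $k$ this contradicts undecidability.

3. *The number and the degree of the nonlinear constraints must be limited.* Every real solution of $x_1\ge2$, $x_{i+1}\ge x_i^2$ $(i<n)$ has doubly exponential norm [11]. The same holds for $x_1\ge 2$ together with the single quartic inequality $\sum_i(x_{i+1}-x_i^2)^2\le0$.

Continuous systems with few quadratic constraints were studied by Barvinok [2] and by Grigoriev and Pasechnik [9], whose sampling theorem we use. Certificates of near-feasibility for continuous polynomial problems are studied in [4]. For unbounded integer variables, polynomial bounds are known for convex semialgebraic sets in fixed dimension [12] and for some cubic problems [1]. The closure of a semialgebraic set modulo a lattice was studied by Ullmo and Yafaev [17] and described by Peterzil and Starchenko [15]. Theorem 4 can be read as a quantitative counterpart of that work, with an exponent polynomial in the dimension. We know of no published bound of this kind for two or more nonconvex quadratic inequalities.

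The main difficulty is the following. If no short integer linear form is bounded on $S$, one expects $S$ to be nearly dense modulo $\mathbb Z^n$. Otherwise one would like to fix the value of a bounded form and recurse. However, the fixed value becomes a coefficient of the next system. Each step therefore raises the bound to a power, and $n$ steps give exponential complexity. We instead treat the fixed values as parameters. We prove that any linear form that is large compared with the parameters varies quickly with them, beyond a threshold that does not depend on their values. Each step then costs only a multiplicative factor.

Section 2 develops the bounds that we need for continuous systems. Theorem 4 is proved in Section 3 and Theorem 3 in Section 4.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $e(t)=\exp(2\pi\mathrm i t)$. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial that depends only on $k$. The *height* of a polyhedron is the height of a given integral description.

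A *real univariate representation* of $x\in\mathbb R^n$ consists of integer polynomials $g,g_0,\dots,g_n$ in one variable, with $g$ and $g_0$ coprime, and a real root $\alpha$ of $g$ such that $x_i=g_i(\alpha)/g_0(\alpha)$. The root is specified by the signs of the derivatives of $g$ at $\alpha$.

### 2.2 Semialgebraic sets

We use four standard facts [3, 8].

**(S1)** Any two points in a connected component of a semialgebraic set are joined in it by a continuous path that is $C^1$ except at finitely many points.

**(S2)** The boundary of a semialgebraic set has measure zero. A semialgebraic map on a cube is $C^2$ outside a closed set of measure zero.

**(S3)** If a coordinate is unbounded above on a semialgebraic set, then it tends to $+\infty$ along a $C^1$ curve in the set, defined on some $[t_0,\infty)$, all of whose coordinates are monotone.

**(S4)** Let a subset of $\mathbb R$ be defined by a prenex formula with a bounded number of quantifier blocks, $\ell$ variables, and $s\ge2$ real polynomials of degree at most $d\ge2$. Then it is a union of at most $(sd)^{\ell^{O(1)}}$ disjoint points and intervals. This follows from block quantifier elimination [3, Chapter 14]. The bound does not depend on the coefficients.

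### 2.3 Continuous systems of fixed order have small solutions

The following is a special case of [9, Theorem 1.2].

**Theorem 5 (Grigoriev and Pasechnik).** *Let $Z\subseteq\mathbb R^n$ be the common zero set of a fixed number of integer polynomials of degree at most two and height at most $B$, where $B\ge2$. Every connected component of $Z$ contains a point with a real univariate representation whose degrees are at most $\mathrm{poly}(n)$ and whose coefficients have at most $\mathrm{poly}(n)\log B$ bits.*

The coordinate $x_i$ of such a point is a root of the nonzero polynomial $\mathrm{Res}_T(g(T),Xg_0(T)-g_i(T))$. By Cauchy's root bound, $x_i$ is either zero or has absolute value between $B^{-\mathrm{poly}(n)}$ and $B^{\mathrm{poly}(n)}$.

**Lemma 6.** *Let $S\subseteq\mathbb R^n$ be defined by a system of order $k$, degree $d$ and height at most $B$. Then the graph of some polynomial map on $S$ is defined, in $\mathrm{poly}(n,d)$ variables, by linear constraints and at most $5k$ quadratic equations, all of height at most $B$. The number of constraints grows by $O(k+1)$.*

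*Proof.* Let $u$ be the vector of special variables. Let $x_1,x_2,\dots$ be the other variables, and put $x_0=1$. For each multi-index $\alpha$ with $|\alpha|\le d$, introduce $X_{\alpha,j}$ to stand for $u^\alpha x_j$, where $X_{0,j}=x_j$.

For each special variable $u_i$, let $v$ be the vector of all $X_{\alpha,j}$ with $|\alpha|<d$. Let $v'$ be obtained from $v$ by increasing $\alpha_i$ by one in every entry. With two new scalar variables $s$ and $t$, impose
$$s=v^\top v,\qquad t=v^\top v',\qquad t=u_is,\qquad v'^\top v'=u_it.$$
These four equations imply $\|v'-u_iv\|^2=0$. Conversely, if $v'=u_iv$, they hold for unique $s$ and $t$. Hence at most $4k$ quadratic equations enforce $X_{\alpha,j}=u^\alpha x_j$ for all $\alpha$ and $j$.

In the new variables, all but at most $k$ of the original constraints are linear, and the others are quadratic. Nonnegative slack variables turn the quadratic inequalities into equations. $\square$

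In the next three propositions $B\ge2$. It will be important that the exponents depend neither on $B$ nor on the number of constraints.

**Proposition 7.** *Let $S\subseteq\mathbb R^n$ be defined by a system of order $k$, degree $d$ and height at most $B$. There is $N=\mathrm{poly}(n,d)$ such that every connected component of $S$ contains a point of complexity at most $N\log B$ whose nonzero coordinates have absolute value in $[B^{-N},B^N]$.*

*Proof.* By Lemma 6 we may assume that $S=P\cap Z$, where $P$ is a polyhedron and $Z$ is defined by at most $5k$ quadratic equations. Let $C$ be a component of $S$, and let $G$ be a face of $P$ of least dimension that meets $C$. Take $x\in C\cap G$, and let $C'$ be the component of $\mathrm{aff}(G)\cap Z$ containing $x$.

A path in $C'$ starting at $x$ cannot reach the relative boundary of $G$, because its first point there would lie in $C$ and in a smaller face. Therefore $C'\subseteq C$.

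The space $\mathrm{aff}(G)$ is defined by at most $n$ of the constraints of $P$, set to equality. Summing their squares defines it by a single quadratic equation. Now apply Theorem 5 to $\mathrm{aff}(G)\cap Z$ and its component $C'$. $\square$

**Proposition 8.** *Let $g=\Phi(q_1,\dots,q_k)$, where $q_1,\dots,q_k$ are integer polynomials of degree at most two on $\mathbb R^n$ and $\Phi$ is an integer polynomial of degree $d$. Let $P$ be a polyhedron, and suppose that $\Phi$, the $q_i$ and $P$ have height at most $B$. If $g$ attains its minimum on $P$, then the minimum is zero or has absolute value in $[B^{-N},B^N]$, where $N=\mathrm{poly}(n,d)$.*

*Proof.* A minimizer is a critical point of $g$ on the affine hull $\{x:A_Ix=b_I\}$ of the smallest face containing it, where $|I|\le n$. It therefore extends to a solution $(x,u,\lambda,v)$ of
$$A_Ix=b_I,\qquad u_i=q_i(x)\ \ (i\le k),\qquad \sum_i\partial_i\Phi(u)\,\nabla q_i(x)=A_I^\top\lambda,\qquad v=\Phi(u).$$
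With $u$ special, this system has order $k$. Along a differentiable path of solutions,
$$\dot v=\nabla g(x)^\top\dot x=\lambda^\top A_I\dot x=0.$$
By (S1), $v$ is constant on each connected component. Proposition 7 now gives the bound. $\square$

We also need to bound a supremum that may not be attained. A related statement is announced without proof in [9, Theorem 1.5], so we give a direct argument.

**Proposition 9.** *Let $S$ be as in Proposition 7. If a coordinate is bounded above on $S$, then it is at most $B^{\mathrm{poly}(n,d)}$ on $S$.*

*Proof.* Call the coordinate $x_1$. By Lemma 6 we may assume that $S=\{x\in P:F(x)=0\}$, where $F$ is a sum of at most $5k$ squares of quadratic polynomials. We may also assume that $x_1\ge0$ on $P$ and that $S\neq\emptyset$. Let $N=\mathrm{poly}(n)$ be a positive integer that serves in Propositions 7 and 8 for this $F$ and every polyhedron.

Take an integer $v>\sup_S x_1$. For every integer $R\ge\max\{B,v\}$, the function $F$ is positive on the polytope $\{x\in P: x_1\ge v,\ \|x\|_\infty\le R\}$. By Proposition 8, it is at least $R^{-N}$ there. Hence $F(x)\ge(2\|x\|)^{-N}$ for all $x\in P$ with $x_1\ge v$ and sufficiently large norm.

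Define
$$g(x)=\|x\|^{6N}F(x)+\|x\|^2-x_1^{4N}.$$
For $x\in P$ of large norm, we have $g(x)\ge2^{-N}\|x\|^{5N}-\|x\|^{4N}$ if $x_1\ge v$, and $g(x)\ge\|x\|^2-v^{4N}$ otherwise. So $g$ attains its minimum on $P$.

The function $g$ does not involve $v$, and it is a polynomial of degree $O(N)$ in at most $5k+2$ quadratic polynomials. Proposition 8 gives $g\ge-B^{N'}$ on $P$, with $N'=\mathrm{poly}(n)$. Thus
$$x_1^{4N}\le\|x\|^2+B^{N'}\qquad\text{for all }x\in S.$$

Suppose now that $S$ has a point with $x_1\ge s$, where $s\ge B$ is an integer. By Proposition 7, it has such a point with $\|x\|^2\le ns^{2N}$. Then $s^{4N}\le ns^{2N}+B^{N'}$, and so $s\le n+B^{N'}$. $\square$

## 3 Proof of Theorem 4

We first prove two lemmas on distribution modulo one. The first uses a positive kernel, as in the proof of Kronecker's theorem by Bohr and Jessen [5].

**Lemma 10.** *Let $B\ge\max\{4,n\}$ be an integer, and put*
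$$J=B^5,\qquad \mathcal A=\{a\in\mathbb Z^n:\|a\|_\infty\le J\},\qquad \eta=\tfrac12(2J+1)^{-n}.$$
*Let $X$ be a random vector in $\mathbb R^n$ with $\mathrm{Re}\,\mathbb E\,e(a^\top X)\ge-\eta$ for all $a\in\mathcal A$. Then, with positive probability, every coordinate of $X$ is within $1/(2B)$ of an integer.*

*Proof.* Expand
$$\theta(x)=\prod_{i=1}^n\cos^{2J}(\pi x_i)=\sum_{a\in\mathcal A}c_a\,e(a^\top x).$$
The coefficients $c_a$ are nonnegative and sum to $1$. The largest is $c_0$, so $c_0\ge2\eta$. Hence $\mathbb E\,\theta(X)\ge2\eta-\eta=\eta$.

If some $x_i$ is farther than $1/(2B)$ from $\mathbb Z$, then $|\sin\pi x_i|\ge1/B$. In that case $\theta(x)\le(1-B^{-2})^J\le\exp(-B^3)<\eta$. $\square$

**Lemma 11.** *Let $W\subseteq\mathbb R^r$ be an axis-parallel cube of side $L$, and let $w$ be uniformly distributed on $W$. Let the graph of $\psi:W\to\mathbb R$ be defined by a formula with two quantifier blocks, $\ell$ variables, and $s\ge2$ real polynomials of degree at most $d\ge2$. If $\|\nabla\psi\|_\infty>\frac12$ almost everywhere, then*
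$$|\mathbb E\,e(\psi(w))|\le(sd)^{\ell^{O(1)}}/L.$$

*Proof.* Let $W_i$ be the set of interior points of $W$ at which all first partial derivatives of $\psi$ exist and $i$ is the first index with $|\partial_i\psi|>\frac12$. Let $W_i^+$ and $W_i^-$ be the subsets of $W_i$ on which $\partial_i^2\psi$ exists and is nonnegative or negative, respectively. By (S2), these $2r$ sets partition $W$ up to measure zero.

Writing out the definition of a derivative describes each of these sets by a formula with a bounded number of quantifier blocks, $O(\ell^2)$ variables and $O(\ell s)$ polynomials. By (S4), a line parallel to the $i$-th axis meets $W_i^\pm$ in at most $\Gamma_0=(sd)^{\ell^{O(1)}}$ points and intervals.

On each of these intervals, $\partial_i\psi$ is continuous and monotone, and its absolute value exceeds $\frac12$. Van der Corput's first derivative test [16, Lemma 4.2] states that $|\int e^{\mathrm i G}|\le4/\gamma$ over any interval on which $G'$ is monotone and either $G'\ge\gamma>0$ or $G'\le-\gamma<0$. So the integral of $e(\psi)$ over each interval has absolute value at most $2$. By Fubini's theorem, $|\int_We(\psi)|\le4r\Gamma_0L^{r-1}$. Dividing by $L^r$ gives the claim. $\square$

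*Proof of Theorem 4.* By Lemma 6, after renaming $k$ and $n$, we may assume that
$$S=\{x\in P:F(x)=0\},\qquad F=q_1^2+\dots+q_k^2,$$
where $P$ is a polyhedron given by $m$ inequalities and each $q_i$ has degree at most two. Enlarging $B$, we may assume that $B\ge\max\{4,n,m\}$. Call a number *moderate* if it is at most $B^{\mathrm{poly}(n)}$.

Let $J$, $\mathcal A$ and $\eta$ be as in Lemma 10. Let $N=\mathrm{poly}(n)$ be a positive integer that serves in Propositions 7 and 8 for this $F$ and every polyhedron. Put $K=10N^2$.

**Step 1: A parametric problem.** A *pattern* consists of:

- linearly independent vectors $a_1,\dots,a_\kappa\in\mathcal A$, where $0\le\kappa\le n$, with span $V$;
- a set $\mathcal A^+\subseteq\mathcal A\setminus V$ containing exactly one of $a$ and $-a$ for each $a\in\mathcal A\setminus V$.

We will keep the linear forms in $V$ almost constant and make those in $\mathcal A^+$ oscillate. The pattern is chosen in Step 3. All constants in Steps 1 and 2 are the same for every pattern.

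Let $L$ and $D$ be positive integers, to be fixed shortly. Put $r=1+\kappa+n\le3n$. For a parameter vector $w=(\mu,y,z)\in\mathbb R\times\mathbb R^\kappa\times\mathbb R^n=\mathbb R^r$, define
$$P(w)=\{x\in P:\ |Da_j^\top x-y_j|\le L\ \ (j\le\kappa),\quad a^\top x\ge r\mu\ \ (a\in\mathcal A^+)\},$$
$$g(x,w)=\mu^KF(x)+\|x-z\|^2.$$
If $\mu>0$ and $P(w)\ne\emptyset$, the minimizers of $g(\cdot,w)$ on $P(w)$ form a nonempty compact set. Let $x(w)$ be the lexicographically smallest one, and put $\psi_a(w)=a^\top x(w)$.

On any cube where it is defined, $\psi_a$ has a graph given by an $\exists\forall$ formula. This formula has $O(n)$ variables and $O(m+|\mathcal A|+n)$ polynomials of degree at most $K+4$. The numerator in Lemma 11 is therefore at most a moderate number $\Gamma$. Since $L$ and $D$ occur only in the coefficients, $\Gamma$ does not depend on them. We now fix the moderate integers
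$$L=\lceil\Gamma/\eta\rceil,\qquad D=8n\cdot n!\,J^nL.$$

**Step 2: Large linear forms vary quickly.** Write $P(w)=\{x:Cx\le c+Ew\}$. The right-hand side does not depend on $z$. Let $I$ index linearly independent rows of $C$, and let $a\in\mathcal A^+$. Consider the conditions
$$C_Ix=c_I+E_Iw,\qquad \nabla_xg(x,w)=C_I^\top\lambda,\tag{2}$$
$$C_Ih=0,\qquad \nabla^2_{xx}g(x,w)\,h+C_I^\top\nu=a,\tag{3}$$
and define
$$\xi=E_I^\top\nu-\nabla_w\big(h^\top\nabla_xg(x,w)\big).$$
In the last expression, $x$ and $h$ are held fixed.

Condition (2) says that $x$ is a critical point on an affine space. Condition (3) is the adjoint equation, and it determines the derivative of $a^\top x$. To see this, let $(x(t),w(t))$ be a differentiable curve that satisfies (2) for some $\lambda(t)$. Suppose that $(h,\nu)$ satisfies (3) at time $t_1$. For this fixed $h$, we have $h^\top\nabla_xg=0$ along the whole curve. Differentiating at $t_1$ gives
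$$h^\top\nabla^2_{xx}g\,\dot x=-\nabla_w(h^\top\nabla_xg)^\top\dot w.$$
Since also $C_I\dot x=E_I\dot w$, at time $t_1$ we obtain
$$a^\top\dot x=h^\top\nabla^2_{xx}g\,\dot x+\nu^\top C_I\dot x=\xi^\top\dot w.\tag{4}$$

Let $\mathcal B(I,a)$ be the set of all $(x,w,\lambda,h,\nu)$ that satisfy (2), (3) and
$$x\in P(w),\qquad \|w\|_\infty\le\mu,\qquad \|\xi\|_\infty\le\tfrac12.$$

**Claim 1.** *There is a moderate integer $R_0\ge J$ such that $\mu<R_0$ on $\mathcal B(I,a)$, for every pattern and all $I$ and $a$.*

*Proof of claim.* We first show that $\mu$ is bounded above. The argument is of the kind used for asymptotic critical values in [13]. Suppose that $\mu$ is unbounded, and take a curve in $\mathcal B(I,a)$ as in (S3). On this curve,
$$\|w\|_1\le r\mu\le a^\top x.$$
The coordinates of $w$ are monotone, so (4) gives
$$a^\top x(t)-a^\top x(t_0)\le\tfrac12\|w(t)-w(t_0)\|_1\le\tfrac12a^\top x(t)+\tfrac12\|w(t_0)\|_1.$$
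Thus $a^\top x(t)$ is bounded above. Hence so is $\mu(t)$, a contradiction.

Next we describe $\mathcal B(I,a)$ by a system of fixed order. Introduce $2k$ variables through the quadratic equations $u_i=q_i(x)$ and $v_i=h^\top\nabla q_i(x)$. Then
$$
\begin{aligned}
\nabla_xg&=2\mu^K\sum_iu_i\nabla q_i(x)+2(x-z),\\
\nabla_{xx}^2g\,h&=2\mu^K\sum_i\big(u_i\nabla^2q_i\,h+v_i\nabla q_i(x)\big)+2h,\\
\nabla_w(h^\top\nabla_xg)&=\Big(2K\mu^{K-1}\sum_iu_iv_i,\ 0,\ -2h\Big).
\end{aligned}
$$
Declare $\mu$, $u$ and $v$ special. All constraints other than the $2k$ defining equations are then affine in the non-special variables. The system has order $2k+1$, degree at most $K+1$ and $O(n)$ variables. Its height is at most a moderate number that does not depend on the pattern, $I$ or $a$. Proposition 9 gives the required bound. $\diamond$

**Claim 2.** *Let $W$ be a cube such that $P(w)\neq\emptyset$, $\|w\|_\infty\le\mu$ and $\mu\ge R_0$ for all $w\in W$. Then for every $a\in\mathcal A^+$ we have $\|\nabla\psi_a\|_\infty>\frac12$ almost everywhere on $W$.*

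*Proof of claim.* We first exclude degenerate critical points. Fix $I$, $\mu$ and $y$, and let $\Pi$ be the orthogonal projection onto $\ker C_I$. The gradient of $g(\cdot,w)$ on the affine space $\{x:C_Ix=c_I+E_Iw\}$ has the form $G(x)-2\Pi z$. Neither this space nor $G$ depends on $z$. A degenerate critical point exists only if $2\Pi z$ is a critical value of $G$. By the theorems of Sard and Fubini, almost every $w$ therefore has the following property: for every $I$ and every solution of (2), the Hessian $\nabla_{xx}^2g$ is nondegenerate on $\ker C_I$.

By (S2), almost every $w\in W$ also has a neighborhood on which $x(\cdot)$ is differentiable and the set of constraints active at $x(\cdot)$ is constant.

Take $w$ with both properties, and let $I$ index a maximal linearly independent set of active rows. By optimality, (2) holds throughout the neighborhood. By nondegeneracy, there is $h\in\ker C_I$ with $\Pi\,\nabla^2_{xx}g\,h=\Pi a$, so (3) has a solution at $(x(w),w)$. By (4), $\nabla\psi_a(w)=\xi$. If $\|\xi\|_\infty\le\frac12$, we obtain a point of $\mathcal B(I,a)$ with $\mu\ge R_0$, contradicting Claim 1. $\diamond$

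**Step 3: Choosing the pattern.** The point $x^*$ has played no role so far. For $i=0,\dots,n+1$, put
$$R_i=(12nD)^iR_0,\qquad V_i=\mathrm{span}\{a\in\mathcal A:|a^\top x^*|\le R_i\}.$$
These subspaces are nested, so $V_i=V_{i+1}$ for some $i\le n$. Fix such an $i$. Put $V=V_i$ and $M=2DR_i$. The number $M$ is moderate.

Choose a basis $a_1,\dots,a_\kappa\in\mathcal A$ of $V$ with $|a_j^\top x^*|\le R_i$. Every $a\in\mathcal A\setminus V$ satisfies
$$|a^\top x^*|>R_{i+1}\ge2rM.$$
Let $\mathcal A^+$ consist of those $a\in\mathcal A\setminus V$ with $a^\top x^*>0$.

Put $y_j^*=\lfloor Da_j^\top x^*\rfloor$, and consider the cube
$$W=[M,M+L]\times\prod_{j\le\kappa}[y_j^*,y_j^*+L]\times[0,L]^n.$$
Every $w\in W$ satisfies $\|w\|_\infty\le\mu$ and $\mu\ge R_0$.

The system
$$x\in S,\qquad y_j^*\le Da_j^\top x\le y_j^*+1\ \ (j\le\kappa),\qquad a^\top x\ge2rM\ \ (a\in\mathcal A^+)$$
is satisfied by $x^*$ and has height at most $M^2$. By Proposition 7, it has a solution $\bar x$ with $\|\bar x\|_\infty\le M^{2N}$. This point lies in $P(w)$ for every $w\in W$, so Claim 2 applies to $W$.

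Since $F(\bar x)=0$, every $w\in W$ also satisfies
$$g(x(w),w)\le\|\bar x-z\|^2\le4nM^{4N}\le M^{5N}.$$
Using $\mu\ge M$ and $K=10N^2$, we deduce
$$F(x(w))\le M^{-5N^2},\qquad \|x(w)\|_\infty\le M^{3N}-1.\tag{5}$$

**Claim 3.** *There are $w\in W$ and $\zeta\in\mathbb Z^n$ with $\|x(w)-x^*-\zeta\|_\infty\le1/(2B)$.*

*Proof of claim.* Let $w$ be uniform on $W$, and put $X=x(w)-x^*$. We check the hypothesis of Lemma 10.

Let $a\in\mathcal A\cap V$. By Cramer's rule, $a=\sum_j\beta_ja_j$ with $|\beta_j|\le n!\,J^n$. Both $Da_j^\top x(w)$ and $Da_j^\top x^*$ are within $L$ of $y_j$, so $|a_j^\top X|\le2L/D$. By the choice of $D$, we get $|a^\top X|\le\frac14$. Hence $\mathrm{Re}\,e(a^\top X)\ge0$.

Let $a\in\mathcal A^+$. Claim 2 and Lemma 11 give
$$|\mathbb E\,e(\pm a^\top X)|=|\mathbb E\,e(\psi_a(w))|\le\Gamma/L\le\eta.$$
These two cases cover all of $\mathcal A$. $\diamond$

**Step 4: Restoring exact feasibility.** Take $w$ and $\zeta$ from Claim 3. Let $U$ be a cube of side $1/(2B)$ that contains $x(w)$ and has its vertices in $\frac1{2B}\mathbb Z^n$. By (5), the nonempty polytope $P\cap U$ has height at most $2BM^{3N}\le M^{4N}$.

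By Proposition 8, the minimum of $F$ on $P\cap U$ is either zero or at least $M^{-4N^2}$. The first inequality in (5) excludes the second possibility. Thus $S\cap U\ne\emptyset$.

By Proposition 7, the set $S\cap U$ contains a point $x^0$ of complexity at most $4N^2\log M\le\mathrm{poly}(n)\log B$. Its norm is moderate, and
$$\|x^0-x^*-\zeta\|_\infty\le\|x^0-x(w)\|_\infty+\|x(w)-x^*-\zeta\|_\infty\le1/B.\qquad\square$$

## 4 Proof of Theorem 3

*Proof of (a).* We may assume that $1/\rho$ is an integer. Multiplying a constraint by a positive integer preserves the hypothesis. We may therefore also assume that the data are integral, with height and number of constraints at most some $B\ge2$. We prove the bound
$$\mathrm{poly}(n)\log(B/\rho)\tag{6}$$
on the complexity of a solution.

Introduce continuous variables $s_{ij}$ with $s_{ij}\ge\pm\partial_jq_i(x)$, and replace each quadratic inequality by
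$$q_i(x)+\rho\Big(1+\sum_js_{ij}\Big)\le0.$$
The new system has $k$ quadratic inequalities, and it has a solution by hypothesis. Put
$$Q=n^2B/\rho,\qquad \Delta=(n+1)!\,B^{n+1},\qquad \varepsilon=1/(2Q\Delta).$$
By Theorem 4, the new system has an $\varepsilon$-solution $(x',s')$ with $\|x'\|\le(B/\rho)^{\mathrm{poly}(n)}$. Let $\zeta_1,\dots,\zeta_p$ be the nearest integers to $x'_1,\dots,x'_p$. Let $U$ be a cube of side $1/Q$ that contains $x'$ and has its vertices in $\frac1Q\mathbb Z^n$.

Consider the linear program
$$\min\{t:\ Ax\le b,\ \ x\in U,\ \ |x_j-\zeta_j|\le t\ (j\le p),\ \ t\ge0\}.$$
Its value is at most $\varepsilon$. By Cramer's rule, an optimal vertex $(x'',t)$ has denominators at most $Q\Delta$. Hence $t=0$. So $x''$ is a mixed-integer point that satisfies $Ax''\le b$ and has complexity bounded by (6). Finally,
$$q_i(x'')\le q_i(x')+\frac{\|\nabla q_i(x')\|_1}{Q}+\frac{n^2B}{Q^2}\le q_i(x')+\rho\,(1+\|\nabla q_i(x')\|_1)\le0.\qquad\square$$

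*Proof of (b).* For $\gamma\in\mathbb R^{k(n+1)}$, write $q_i^\gamma$ for the perturbed polynomials. Let $\rho$ be the largest power of two that is at most $\sigma\delta/(2^nk(n+1))$.

Fix a closed orthant $O$ of $\mathbb R^n$. On $O$, the function $1+\|x\|_1$ agrees with an affine function $\ell$. There is a vector $v\in\{\pm1\}^{k(n+1)}$ such that $q_i^{\gamma+tv}=q_i^\gamma+t\ell$ for all $i$ and $t$.

Let $G$ be the set of $\gamma$ for which the perturbed system has a solution in $O$. It is a countable union of compact sets, and $G-\rho v\subseteq G$. With $\Omega=[-\sigma,\sigma]^{k(n+1)}$, we have
$$
\begin{aligned}
\mathrm{vol}\big(\Omega\cap(G\setminus(G-\rho v))\big)&=\mathrm{vol}(\Omega\cap G)-\mathrm{vol}((\Omega+\rho v)\cap G)\\
&\le\mathrm{vol}(\Omega\setminus(\Omega+\rho v))\le\frac{k(n+1)\rho}{2\sigma}\,\mathrm{vol}(\Omega).
\end{aligned}
$$
Summing over the $2^n$ orthants shows that the following holds with probability at least $1-\delta$. If the perturbed system is feasible, then in some orthant $O$ it has a solution $x$ with $q_i^\gamma(x)\le-\rho\,\ell(x)$ for all $i$.

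Suppose that such $O$ and $x$ exist. Round the entries of $\gamma$ to multiples of $\rho/4$, obtaining $\gamma'$, and put $\tilde q_i=q_i^{\gamma'}+\frac\rho4\ell$. On $O$ we have
$$q_i^\gamma\le\tilde q_i\le q_i^\gamma+\tfrac\rho2\ell.$$
Thus $\tilde q_i(x)\le-\frac\rho2\ell(x)$. Moreover, $1+\|\nabla\tilde q_i(x)\|_1\le2^{O(\phi)}\ell(x)$.

The rational system with the polynomials $\tilde q_i$, restricted to $O$, therefore satisfies the hypothesis of (a) with margin $2^{-O(\phi)}\rho$. After clearing denominators, its height is at most $2^{O(\phi)}/\rho$. By (6), it has a rational solution of complexity at most $\mathrm{poly}(\phi)\log(2/(\sigma\delta))$. Since $q_i^\gamma\le\tilde q_i$ on $O$, this point solves the perturbed system. $\square$
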